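\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Err}{Err}

\title{Expansion and Shrinkage for Arbitrary Features:\\ Projection Heads Between the Forster Transform\\ and Maximum-Margin Clustering}
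\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear projection head trained by SimCLR expands or shrinks the class signal in its input, depending on the temperature. Gui, Ma and Zhong derived this for a surrogate loss and a spherical two-component Gaussian mixture. We analyze the cosine-normalized loss itself, with Gaussian augmentation of small variance $\sigma^2$ and with no parametric model for the features, which may be a finite data set.

Let $\lambda_1,\lambda_2$ be the top eigenvalues of the second moment matrix of the features. If some balanced hyperplane has a margin, then above the temperature $\sqrt{\lambda_1\lambda_2}/(2\sigma^2)$ every optimal head is nearly of rank one, and as $\sigma\to0$ it solves maximum-margin clustering. This temperature is the best possible for every positive definite second moment matrix. Far below it, an optimal head for symmetric features approximates their Forster transform. For isotropic features of nearly constant norm, the head jumps from one behavior to the other, and the jump is also a computational threshold. Below it the identity is asymptotically optimal. Above it no efficient algorithm improves on the identity in general, whatever architecture it uses; we prove this for statistical queries and under a lattice assumption. Finally, a trained head can raise the number of labels needed by a linear probe from one to the order of the dimension, and it can also do the reverse.
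\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder together with a projection head, or projector, and then discards the projector \citep{chen2020}. Even a linear projector changes the accuracy of a linear classifier fitted downstream. \citet{gui2023} traced this to two effects. At high temperature the projector expands the direction that separates the classes, and at low temperature it shrinks that direction. They located the boundary between the two effects in a Gaussian mixture model, and they proved that expansion helps a max-margin classifier within a one-parameter family of projectors.

\subsection{How does a projector find the signal?}

The projector sees no labels, so the direction it expands must be determined by the unlabeled features. In the mixture $\frac12\cN(\mu,I)+\frac12\cN(-\mu,I)$, the vector $\mu$ is both the top principal component and the normal to the gap between the clusters. This model cannot tell which of the two properties matters. Analyses of simplified losses point to variance, since their solutions are given by eigenvectors \citep{ji2023,balestriero2022,torralba2026}. The simplifications, including that of \citet{gui2023}, commonly remove the normalization of each individual embedding. We keep this normalization, drop the mixture model, and ask three questions.
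\begin{enumerate}
\item[\textbf{Q1:}] \emph{What are expansion and shrinkage for general features, and which temperature separates them?}
\item[\textbf{Q2:}] \emph{Can the optimal projector be found efficiently?}
\item[\textbf{Q3:}] \emph{How much can a trained projector change downstream learning?}
\end{enumerate}

\subsection{Our contributions}

\begin{enumerate}
\item \emph{Expansion finds gaps.} Above the temperature $\tau^*=\sqrt{\lambda_1\lambda_2}/(2\sigma^2)$, the projector collapses onto the normal of a low-density hyperplane whenever one exists (Theorem~\ref{thm:expand}). In the limit it performs maximum-margin clustering, even if this selects the direction of least variance. The threshold holds for all distributions and is optimal for every positive definite second moment matrix (Proposition~\ref{prop:optimal}). It comes from a new dimension-free inequality for normalized linear maps (Theorem~\ref{thm:main}).
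\item \emph{Shrinkage is the Forster transform.} When $\tau\sigma^2$ is small, the projector puts symmetric features in approximately radial isotropic position (Theorem~\ref{thm:shrink}). For isotropic features of nearly constant norm, the two regimes meet in a jump at $\tau^*$ (Theorem~\ref{thm:jump}).
\item \emph{The jump is a computational threshold.} For such features in high dimension, the best approximation ratio attainable in polynomial time is $\max\{1,\tau/\tau^*\}$, under a standard lattice assumption (Corollary~\ref{cor:ratio}). There is also an unconditional lower bound for statistical queries. Over nonlinear heads, this bound applies at every temperature.
\item \emph{Both effects can be extreme downstream.} Shrinkage can turn a task that needs one label into a task that needs order $p$ labels in dimension $p$. Expansion can do the reverse, using $O(p)$ unlabeled samples (Theorems~\ref{thm:hurt} and~\ref{thm:help}).
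\end{enumerate}

\subsection{Paper organization}

Section~\ref{sec:setup} defines the loss. Sections~\ref{sec:geometry}, \ref{sec:hard} and~\ref{sec:down} address Q1, Q2 and Q3. Section~\ref{sec:inhom} covers inhomogeneous augmentation, and Section~\ref{sec:related} discusses limitations and earlier work. The proofs are in the appendices.

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\Fr$ for the Euclidean, operator and Frobenius norms, and $\Phi$ for the standard Gaussian distribution function. A distribution is symmetric if it is invariant under $x\mapsto-x$. The letter $K$ denotes a constant that may change from line to line. It is absolute unless a dependence is indicated.

\section{Feature-level modeling without a mixture}\label{sec:setup}

\subsection{Model setup}

As in \citet{gui2023}, the encoder is frozen and augmentation acts on its output. The features $x$ follow a distribution $P$ on $\RR^p$, $p\ge2$, with finite second moment matrix $\Sigma=\E xx^\top$. Its two largest eigenvalues are $\lambda_1\ge\lambda_2>0$. A positive pair is
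\[
h=x+\sigma\xi,\qquad h^+=x+\sigma\xi^+,
\]
where $\sigma>0$ and $\xi,\xi^+\sim\cN(0,I)$ are independent of each other and of $x$. The negative sample $h^-$ is an independent copy of $h$.

A \emph{head} is a measurable map $g$ from $\RR^p$ to the unit sphere of a Euclidean space. We write $z,z^+,z^-$ for the images of $h,h^+,h^-$. A \emph{linear projector} is the head $z=Wh/\|Wh\|$ given by a nonzero $W\in\RR^{p\times p}$. At temperature $\tau>0$, the loss is
\begin{equation}\label{eq:loss}
\cL=\frac V\tau+U,\qquad V=1-\E\ip z{z^+},\qquad U=\E\log\E\big[e^{\ip z{z^-}/\tau}\,\big|\,z\big].
\end{equation}
These are the alignment and uniformity terms of \citet{wang2020}, shifted so that both are nonnegative. If $P$ is an empirical distribution, then \eqref{eq:loss} is the full-batch SimCLR loss with infinitely many views per sample, up to an additive constant.

The function $\cL(W)$ is scale invariant. It is also continuous, because $h$ has a density. Hence it has a global minimizer, and ``minimizer'' always refers to this problem over linear projectors.

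We describe an embedding by
\[
m=\E z,\qquad C=\E zz^\top,\qquad F=\|C\|_\Fr^2=\E\ip z{z^-}^2 .
\]
The quantity $F$ is the frame potential \citep{benedetto2003}, and $1/F$ is an effective dimension. For a linear projector, $F-1/p=\|C-I/p\|_\Fr^2$, and $F=1$ exactly when $W$ has rank one. Finally, set
\[
\Lambda=\sqrt{\lambda_1\lambda_2},\qquad \tau^*=\frac{\Lambda}{2\sigma^2},\qquad \eps=\frac{\sigma}{\sqrt{\lambda_2}} .
\]

\subsection{Why does normalization matter?}

Here is the intuition. For centered embeddings and large $\tau$, we have $\tau^2\cL\approx\tau V+F/2$. A projector of rank two or more moves $z$ whenever the augmentation moves $h$, so $V$ is of order $\sigma^2$. A projector of rank one outputs only a sign. It pays the largest possible value of $F$, but its $V$ is exponentially small if the corresponding hyperplane passes through a gap. To decide which option wins, we need to know how much alignment must be given up to reduce $F$.

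\section{Expansion and shrinkage for arbitrary features}\label{sec:geometry}

\subsection{The price of spreading}

The following inequality has no dependence on the dimension, on the conditioning of $W$, or on higher moments of $P$.

\begin{theorem}[spreading costs alignment]\label{thm:main}
If $\eps\le1$, then every linear projector satisfies
\[
1-F\le(1+8\sqrt\eps)^2\,\frac{\sqrt{\lambda_1\lambda_2}}{\sigma^2}\,V .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}.
\medskip

The left side is the variance of the matrix $zz^\top$, and $V$ is the average variance of $z$ given $x$. The theorem is therefore a Poincar\'e inequality. It holds even when $P$ consists of isolated clusters, where a nonlinear head can be well spread and almost constant on each cluster.

\subsection{Expansion is maximum-margin clustering}

For a unit vector $v$, define
\[
\cut(v)=2\,\PP\big(\sign\ip vh\ne\sign\ip v{h^+}\big)+\big(\E\sign\ip vh\big)^2,\qquad \cut^*=\min_{\|v\|=1}\cut(v).
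\]
Thus $\cut(v)$ is small when the hyperplane $v^\perp$ is nearly balanced and rarely separates a positive pair.

\begin{theorem}[universal expansion threshold]\label{thm:expand}
For each $\delta\in(0,1]$ there is $\eps_0(\delta)>0$ with the following property. Let $\eps\le\eps_0(\delta)$ and $\tau\ge(1+\delta)\tau^*$, and let $W$ be a minimizer with $\|W\|_\Fr=1$. Let $u$ be a top unit eigenvector of $C$, and put $v=W^\top u/\|W^\top u\|$. Then
\begin{align*}
(1-F)+\E\big\|z-\sign\ip vh\,u\big\|^2+\cut(v)&\le\frac K\delta\,\frac{\Lambda}{\sigma^2}\,\cut^*,\\
\big\|(I-uu^\top)W\big\|_\Fr^2&\le\frac K\delta\Big(\frac{\lambda_1}{\sigma^2}\Big)^2\cut^* .
\end{align*}
\end{theorem}

A margin makes $\cut^*$ exponentially small in $\sigma^{-2}$, so the polynomial factors are harmless. Call a unit vector $v$ a \emph{bisector} if $\E\sign\ip vx=0$. Define its margin as $\gamma(v)=\operatorname{ess\,inf}|\ip vx|$, and let $\gamma^*$ be the supremum of $\gamma(v)$ over bisectors.

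\begin{corollary}\label{cor:margin}
Fix $P$ with $\gamma^*>0$ and fix $\delta>0$. Let $\sigma\to0$ with $\tau\ge(1+\delta)\tau^*$. Every limit point of the minimizers $W/\|W\|_\Fr$ has the form $uv^\top$, where $v$ is a bisector with $\gamma(v)=\gamma^*$.
\end{corollary}

\noindent Both results are proved in Appendix~\ref{app:expand}.
\medskip

For example, let $x=(x_1,x_2)$, where $x_1$ is a random sign and $x_2$ is independent and uniform on $[-10,10]$. The limiting projector keeps only $x_1$, which is the \emph{last} principal component.

A particular distribution may collapse before $\tau^*$. However, no smaller threshold can be stated in terms of $\Sigma$.

\begin{proposition}[optimality]\label{prop:optimal}
For every $\Sigma\succ0$ and $\delta\in(0,1)$ there is a symmetric, finitely supported $P$ with second moment matrix $\Sigma$ and $\gamma^*>0$, such that the minimizers at $\tau=(1-\delta)\tau^*$ satisfy $\limsup_{\sigma\to0}F<1$.
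\end{proposition}

\noindent The construction is in Appendix~\ref{app:optimal}. It also shows that the constant $\sqrt{\lambda_1\lambda_2}$ in Theorem~\ref{thm:main} is optimal.

\subsection{Shrinkage is the Forster transform}

An invertible matrix $W_0$ is a \emph{Forster transform} of $P$ if $\bar z=W_0x/\|W_0x\|$ satisfies $\E\bar z\bar z^\top=I/p$ \citep{tyler1987,forster2002}. The transformed features are then said to be in radial isotropic position. Such a matrix exists \citep{dumbgen2005} whenever
\begin{equation}\label{eq:general}
P(\{0\})=0\quad\text{and}\quad P(E)<\frac{\dim E}{p}\ \text{ for every subspace $E$ with } 0<\dim E<p .
\end{equation}
With $\bar z^-$ an independent copy of $\bar z$, put
\[
q=\E\ip{\bar z}{\bar z^-}^4\in[p^{-2},p^{-1}],\qquad D=\|W_0\|_\Fr^2\;\E\|W_0x\|^{-2}.
\]

\begin{theorem}[shrinkage]\label{thm:shrink}
Let $P$ be symmetric and satisfy \eqref{eq:general}, with $D<\infty$. For $\tau\ge\tau_0>0$, every minimizer satisfies
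\[
\|C-I/p\|_\Fr^2\le K_{\tau_0}\Big(\frac q{\tau^2}+\tau\sigma^2D+\sigma\sqrt D\Big).
\]
If $P$ is fixed, $\tau\to\infty$ and $\tau\sigma^2\to0$, then every limit point of the minimizers $W/\|W\|_\Fr$ is a Forster transform of $P$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:shrink}.
\medskip

The bound is also informative at a fixed temperature. Suppose that $q=O(p^{-2})$, as is the case for the mixtures of Section~\ref{sec:down}. Then $\|pC-I\|_\Fr$ is bounded independently of $p$ once $\sigma$ is small. However dominant a class direction was in the features, it retains only an $O(1/p)$ share of the embedding.

\subsection{A discontinuous transition}

Let $\kappa=p\lambda_1\E\|x\|^{-2}$. By Jensen's inequality $\kappa\ge1$, with equality exactly when $\Sigma=\lambda_1I$ and $\|x\|$ is constant. When $\kappa$ is close to one, we can describe both sides of the threshold.

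\begin{theorem}[phase transition]\label{thm:jump}
Consider a sequence of symmetric distributions, in fixed or varying dimension $p\ge4$, with $\lambda_1\to1$ and $\kappa\to1$. Let $\sigma\to0$ and $\tau\sigma^2\to s\in(0,\infty)$. Then $\tau/\tau^*\to2s$, and the minimizers behave as follows.
\begin{enumerate}
\item If $s<1/2$, then $F-1/p\to0$ and $\cL(I)/\min_W\cL(W)\to1$.
\item If $s>1/2$ and $\cut^*=o(\sigma^2)$, then $F\to1$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:jump}.
\medskip

Below the threshold, even a perfect gap has no leading-order effect on the optimal loss. Above it, the embedding retains only the side of a gap on which the input lies.

\section{The transition is computational}\label{sec:hard}

For standard Gaussian features, every head has $\tau\cL\ge\sigma^2/(1+\sigma^2)$; see \eqref{eq:floor}. Given $\delta\in(0,1)$, call a head \emph{$\delta$-nontrivial} for $P$ if
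\[
\tau\cL\le(1-\delta)\frac{\sigma^2}{1+\sigma^2}.
\]
We show that such heads can be hard to find even when a rank-one projector is one of them.

We use two models of computation. A \emph{statistical query} of tolerance $t\in(0,1]$ submits a function $\psi:\RR^p\to[-1,1]$ and receives any number within $t$ of $\E_P\psi$ \citep{kearns1998}. For general algorithms we use the hardness of continuous learning with errors (CLWE).

\begin{assumption}[CLWE]\label{ass:clwe}
Let $\omega=\sqrt{2p/\pi}$ and $\nu=1/(\sqrt{2\pi}\,p)$, and let $w$ be a uniformly random unit vector. Consider independent pairs $(x,\varphi)$ with $x\sim\cN(0,I_p)$. No polynomial-time algorithm distinguishes, with constant advantage, the case $\varphi=\omega\ip wx+\cN(0,\nu^2)\bmod1$ from the case where $\varphi$ is uniform on $[0,1)$ and independent of $x$.
\end{assumption}

This is the problem of \citet{bruna2021} with their parameters $\gamma=2\sqrt p$ and $\beta=1/p$. They proved that a distinguisher would give a polynomial-time quantum algorithm for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors.

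\begin{theorem}[hardness for every architecture]\label{thm:hard}
In each of the two settings below there are symmetric Gaussian mixtures $P_w$, indexed by unit vectors $w\in\RR^p$, such that $\lambda_1\to1$ and $\kappa\to1$ as $p\to\infty$, and $\cut(w)\le\sigma^4$ for large $p$. The conclusions hold at every temperature and for every fixed $\delta\in(0,1)$.
\begin{enumerate}
\item Fix an even $k\ge2$ and a sufficiently small $\sigma\le\sigma_0(k)$. The mixtures have $k$ components. Suppose that an algorithm makes $n_q$ statistical queries of tolerance $t$, and finds a $\delta$-nontrivial head with probability at least $1/2$ for every $P_w$. Then $n_q/t\ge p^{k/2}/K_{k,\sigma}$ for all large $p$.
\item Let $\sigma=1/p$. Under Assumption~\ref{ass:clwe}, no polynomial-time algorithm with access to samples outputs a circuit computing a $\delta$-nontrivial head with probability at least $1/2$ for every $P_w$.
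\end{enumerate}
\end{theorem}

The mixtures are the ``parallel pancakes'' of \citet{dks2017} and \citet{bruna2021}, placed so that a gap contains the origin. Theorem~\ref{thm:main} supplies a matching upper bound.

\begin{corollary}[optimal approximation ratio]\label{cor:ratio}
In the setting of Theorem~\ref{thm:jump} with $p\to\infty$,
\[
\cL(I)\le\big(\max\{1,2s\}+o(1)\big)\min_W\cL(W).
\]
If $s>1/2$, then under Assumption~\ref{ass:clwe} no polynomial-time algorithm guarantees a constant factor smaller than $2s$ in this setting, even if it may output a nonlinear head.
\end{corollary}

The easy phase disappears if the loss is to be minimized over all heads.

\begin{corollary}[nonlinear heads]\label{cor:nonlinear}
In part 1 of Theorem~\ref{thm:hard}, for every fixed $\tau>0$ there is $\delta>0$ such that $\delta$-nontrivial heads exist for all large $p$. Hence approximating $\inf_g\cL(g)$ by a head, to within a small constant independent of $p$, requires $n_q/t\ge p^{k/2}/K_{k,\sigma}$.
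\end{corollary}

\noindent The three results are proved in Appendix~\ref{app:hard}.

\section{Effect of trained projectors on generalization}\label{sec:down}

To measure downstream error we need labels. Let $y$ be a uniform random sign and
\begin{equation}\label{eq:gmm}
x\mid y\sim\cN(y\mu,\Omega),
\end{equation}
where $\mu$ and $\Omega\succ0$ are arbitrary. Given $\ell\ge1$ independent labeled examples $(x_i,y_i)$, a \emph{linear probe} is a classifier $x\mapsto\sign\ip\theta{Wx}$ with $\theta$ in the span of $Wx_1,\dots,Wx_\ell$. Ties are broken at random. This covers the max-margin classifier, ridge-penalized logistic regression and gradient descent from zero, with or without normalizing the embeddings. We write $\Err$ for the test error, averaged over the labeled examples.

\subsection{Shrinkage can cost order $p$ labels}

\begin{theorem}\label{thm:hurt}
Fix any $\tau>0$. For every model \eqref{eq:gmm} there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, every minimizer $W$ and every linear probe satisfy
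\[
\Err\ge\frac12-K_\tau\sqrt{\frac\ell p}.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:hurt}.
\medskip

The constant $K_\tau$ does not depend on the separation of the classes. Take $\Omega=I$ and $\|\mu\|^4\gg p$. Before the projector, one label gives vanishing error, because $yy_1\ip{x_1}x=\|\mu\|^2+O_\PP(\|\mu\|+\sqrt p)$. After the projector, $o(p)$ labels give chance accuracy.

\subsection{Expansion can save order $p$ labels}

Since Theorem~\ref{thm:expand} holds for every distribution, it applies directly to a finite training set. Let $\Delta^2=\mu^\top(\Omega+\sigma^2I)^{-1}\mu$, so that $\Phi(-\Delta)$ is the Bayes error for augmented features.

\begin{theorem}\label{thm:help}
For each $\delta\in(0,1]$ there are $\eps_1(\delta),K_\delta>0$ with the following property. In model \eqref{eq:gmm}, let $\eps\le\eps_1(\delta)$ and $\tau\ge(1+\delta)\tau^*$. Draw $n\ge K_\delta p$ unlabeled samples. With probability at least $0.99$, for every minimizer $W$ of the loss of their empirical distribution, the one-label probe $\theta=y_1Wx_1$ satisfies
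\[
\Err\le K_\delta\Big(\frac{\lambda_1}{\sigma^2}\Big)^3\Big(\Phi(-\Delta)+\frac pn\log\frac np\Big).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:help}.
\medskip

Take $\|\mu\|^2=1-\sigma^2$ and $\Omega=I-\mu\mu^\top$. Then $\Sigma=I$, so second moments carry no information about $\mu$. A linear probe on the raw features needs order $p$ labels, by Lemma~\ref{lem:probe}. On the other hand, $\Delta^2=(1-\sigma^2)/(2\sigma^2)$. With $\sigma$ a small constant and $n/p$ a large constant, one label gives arbitrarily small error after the projector.

\section{Extensions to inhomogeneous feature augmentation}\label{sec:inhom}

Suppose that the augmentation noise has covariance $\sigma^2A$ for an arbitrary $A\succ0$. The substitution $(x,W)\mapsto(A^{-1/2}x,WA^{1/2})$ leaves the embeddings unchanged and makes the noise isotropic. Since $P$ was arbitrary, the results of Section~\ref{sec:geometry} apply to the transformed features.

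In particular, $\lambda_1,\lambda_2$ in the threshold become the top eigenvalues of $A^{-1}\Sigma$. The limiting direction in Corollary~\ref{cor:margin} is a bisector that maximizes $\gamma(v)/\sqrt{v^\top Av}$. The limit in Theorem~\ref{thm:shrink} is still a Forster transform of $P$. So the shape of the augmentation decides which gap is expanded, but it does not affect the shrinkage limit.

\section{Discussion and related work}\label{sec:related}

\subsection{Scope of the results}

We retain the frozen encoder and the Gaussian feature-level augmentation of \citet{gui2023}, and we use infinitely many negatives. The sharp threshold requires $\sigma^2\ll\lambda_2$, so $\tau^*$ is large. Theorems~\ref{thm:shrink} and~\ref{thm:hurt} and Corollary~\ref{cor:nonlinear} apply at every fixed temperature, but their constants deteriorate as $\tau\to0$. Our description of shrinkage assumes symmetry. For anisotropic features we do not describe the minimizers between the two regimes. The geometric results concern global minimizers, and Section~\ref{sec:hard} shows that training cannot always reach them.

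\subsection{Related work}

\paragraph{Projection heads and linear contrastive learning.}
The closest work is \citet{gui2023}, which introduced the setting and the two effects. For their approximate population loss and small $\sigma$, the boundary is at $\tau\sigma^2\approx\|\mu\|^2/(1+\|\mu\|^2)$. Our results show that the scale $\tau\asymp\sigma^{-2}$ persists for the normalized loss and for general features. \citet{haochen2021}, \citet{balestriero2022} and \citet{ji2023} connect contrastive learning to spectral methods. \citet{torralba2026} allow arbitrary frozen features, and solve for the last layer by generalized eigenvectors and water-filling. Their objective uses population normalization and depends only on second moments, so it produces partial whitening and cannot detect a gap. \citet{bansal2025} recover the Fisher subspace of a Gaussian mixture with an unnormalized loss, using positive pairs that are biased toward a common component. In our model the augmentation mechanism makes no reference to components. \citet{jing2022}, \citet{ziyin2023}, \citet{xue2024} and \citet{chaudhry2026} study dimensional collapse and the benefit of the head through training dynamics, loss landscapes and geometry.

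\paragraph{Clustering and radial isotropy.}
Maximum-margin clustering is due to \citet{xu2004}. For symmetric data it is the furthest hyperplane problem of \citet{karnin2012}. \citet{davis2021} show that a Max-Cut program clusters model \eqref{eq:gmm} from a nearly linear number of samples, and give evidence of a computational gap. The point of Theorem~\ref{thm:help} is that the SimCLR minimizer performs such a clustering. Radial isotropy goes back to \citet{tyler1987} and \citet{forster2002}. We are not aware of earlier work that obtains either object as a limit of SimCLR projectors.

\paragraph{Computational lower bounds.}
\citet{yan2025} prove worst-case hardness of finding local optima of several contrastive objectives, and ask about the average case. Theorem~\ref{thm:hard} is an average-case result for approximate global minimization of \eqref{eq:loss}. Its hard distributions and its correlation argument come from \citet{dks2017} and \citet{bruna2021}. The Gaussian bound \eqref{eq:floor} is an instance of the maximal correlation inequality of \citet{gebelein1941}; maximal correlation is also used to bound alignment by \citet{betser2026}.

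\appendix

\section{Proofs for Section~\ref{sec:geometry}}

Throughout the appendices, $\beta=1/\tau$. Let $V_x=\E[\|z-\E[z\mid x]\|^2\mid x]$. Since $z$ and $z^+$ are independent given $x$, we have $V=\E V_x$. We also use the elementary inequality
\begin{equation}\label{eq:normalize}
\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $B=W^\top W$. For symmetric matrices $X,Y$, define the symmetric bilinear form
\[
\mathsf b(X,Y)=\tr(BX)\tr(BY)-\tr(BXBY).
\]
The geometric mean in the theorem comes from the following lemma.

\begin{lemma}\label{lem:wedge}
Let $N\succeq0$, $T\succ0$ and $M\succeq NT^{-1}N$. If $t_1,t_2$ are the two largest eigenvalues of $T$, then $\mathsf b(N,N)\le\sqrt{t_1t_2}\;\mathsf b(M,I)$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\RR^p\otimes\RR^p$ onto the antisymmetric tensors. Write $X^\wedge$ for the restriction of $X\otimes X$ to this subspace. The map $X\mapsto X^\wedge$ is multiplicative and preserves the order of positive semidefinite matrices. Moreover $\|T^\wedge\|_\op=t_1t_2$. Therefore
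\[
M^\wedge\succeq N^\wedge(T^\wedge)^{-1}N^\wedge\succeq\frac{(N^\wedge)^2}{t_1t_2}.
\]
The square root is operator monotone, so $(M^{1/2})^\wedge\succeq N^\wedge/\sqrt{t_1t_2}$. Expanding $(M^{1/2}\otimes I-I\otimes M^{1/2})^2\succeq0$ also gives
\[
\tfrac12(M\otimes I+I\otimes M)\succeq M^{1/2}\otimes M^{1/2}.
\]
Now $\mathsf b(X,Y)=2\tr[\Pi(B\otimes B)\Pi\,(X\otimes Y)]$, and $\Pi(B\otimes B)\Pi\succeq0$. Hence
\[
\mathsf b(M,I)\ge\mathsf b(M^{1/2},M^{1/2})\ge\mathsf b(N,N)/\sqrt{t_1t_2}.\qedhere
\]
\end{proof}

Put $a=Wx$ and $\eta=\sigma W\xi$. The covariance of $\eta$ is $\Gamma=\sigma^2WW^\top$, and we set $k=\tr\Gamma>0$. Let $\bar a=a/\|a\|$, or any fixed unit vector if $a=0$. Define $Q=I-\bar a\bar a^\top$ and $d=\tr(Q\Gamma)$. In Steps 1 and 2, all expectations are conditional on $x$.

\paragraph{Step 1: a lower bound on $V_x$.}
We claim that
\begin{equation}\label{eq:local}
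d\le V_x\,(\|a\|^2+3k).
\end{equation}
Assume $d>0$. Since $Qz=Q\eta/\|a+\eta\|$ and $\E Q\eta=0$, the Cauchy--Schwarz inequality gives
\[
\sqrt{V_x\,d}\ge\E\ip{z-\E z}{Q\eta}=\E\frac{\|Q\eta\|^2}{\|a+\eta\|}.
\]
The Gaussian fourth moment formula gives
\[
\E\|Q\eta\|^2\|a+\eta\|^2=d\|a\|^2+dk+2\tr(Q\Gamma^2)\le d(\|a\|^2+3k).
\]
Apply Jensen's inequality to $t\mapsto t^{-1/2}$ under the probability weight $\|Q\eta\|^2/d$. This yields $\sqrt{V_xd}\ge d\,(\|a\|^2+3k)^{-1/2}$, which is \eqref{eq:local}.

\paragraph{Step 2: removing the noise.}
The reflected embedding $z'=(a-\eta)/\|a-\eta\|$ has the same conditional law as $z$. The vectors $Qz$ and $Qz'$ point in opposite directions, so
\[
\|Qz\|^2+\|Qz'\|^2\le\|Q(z-z')\|^2\le\|z-z'\|^2 .
\]
The right side has expectation at most $4V_x$. Therefore
\begin{equation}\label{eq:reflect}
\E\|zz^\top-\bar a\bar a^\top\|_\Fr^2=2\,\E\|Qz\|^2\le4V_x .
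\end{equation}

\paragraph{Step 3: regularizing near the kernel of $W$.}
Let $c=4/\eps\ge4$, and define
\[
X=xx^\top+c\sigma^2I,\qquad w=\frac1{\|a\|^2+ck},\qquad R=w\,WXW^\top=w(aa^\top+c\Gamma).
\]
Then $R\succeq0$, $\tr R=1$, and $R-\bar a\bar a^\top=cw(\Gamma-k\bar a\bar a^\top)$. Since $\bar a^\top\Gamma\bar a=k-d$, we have
\begin{equation}\label{eq:gamma}
k^2-2kd\le\tr\Gamma^2\le k^2 .
\end{equation}
The upper bound gives $\|\Gamma-k\bar a\bar a^\top\|_\Fr^2\le2kd$. Also $cwk\le1$, and $wd\le V_x$ by \eqref{eq:local}. Thus
\begin{equation}\label{eq:regular}
\|R-\bar a\bar a^\top\|_\Fr^2\le2c^2w^2kd\le2cV_x .
\end{equation}

\paragraph{Step 4: the variance of $R$.}
Let $T=\E X$, $N=\E[wX]$ and $M=\E[w^2X]$. These are finite because $w$ is bounded. Since
\[
\begin{pmatrix}T&N\\N&M\end{pmatrix}=\E\left[\begin{pmatrix}1&w\\w&w^2\end{pmatrix}\otimes X\right]\succeq0,
\]
we have $M\succeq NT^{-1}N$. The top eigenvalues of $T=\Sigma+c\sigma^2I$ satisfy $\sqrt{t_1t_2}\le(1+4\eps)\Lambda$. As $\|R\|_\Fr\le1$ and $\E R=WNW^\top$, Lemma~\ref{lem:wedge} gives
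\[
\E\|R-\E R\|_\Fr^2\le1-\|\E R\|_\Fr^2=\mathsf b(N,N)\le(1+4\eps)\Lambda\;\E[w^2\,\mathsf b(X,I)].
\]
By the lower bound in \eqref{eq:gamma},
\[
\sigma^2\mathsf b(X,I)=\|a\|^2d+c(k^2-\tr\Gamma^2)\le d(\|a\|^2+2ck).
\]
Put $r=c+\|a\|^2/k$ and use \eqref{eq:local}. We obtain
\[
\sigma^2w^2\,\mathsf b(X,I)\le V_x\Big(1+\frac3r-\frac{c(c-3)}{r^2}\Big)\le V_x\Big(1+\frac9{4c(c-3)}\Big)\le(1+\eps^2)V_x .
\]
Since $(1+4\eps)(1+\eps^2)\le(1+3\eps)^2$, it follows that
\[
\E\|R-\E R\|_\Fr^2\le(1+3\eps)^2\Lambda V/\sigma^2 .
\]

\paragraph{Step 5: conclusion.}
We have $1-F=\E\|zz^\top-C\|_\Fr^2\le\E\|zz^\top-\E R\|_\Fr^2$. Combine Step 4 with \eqref{eq:reflect} and \eqref{eq:regular}, using the triangle inequality in $L^2$:
\[
\sqrt{1-F}\le\Big((1+3\eps)\frac{\sqrt\Lambda}\sigma+2+\sqrt{2c}\Big)\sqrt V .
\]
Finally, $2+\sqrt{2c}\le5/\sqrt\eps\le5\sqrt\eps\,\sqrt\Lambda/\sigma$, because $\sigma/\sqrt\Lambda\le\eps$. \qed

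\subsection{Bounds on the uniformity term}

\begin{lemma}\label{lem:unif}
Every head satisfies the following.
\begin{enumerate}
\item[(a)] $U\ge\beta\|m\|^2$.
\item[(b)] If $z$ is symmetric, then $F\log\cosh\beta\le U\le F(\cosh\beta-1)$.
\item[(c)] If $\beta\le1/8$, then $U\ge F\log\cosh\beta+\frac\beta2\|m\|^2-\beta^5(1-F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Jensen's inequality. Write
\[
a(z)=\E[\cosh(\beta\ip z{z^-})\mid z],\qquad b(z)=\E[\sinh(\beta\ip z{z^-})\mid z],
\]
so that $U=\E\log a+\E\log(1+b/a)$. On $[0,1]$, the function $t\mapsto\cosh(\beta\sqrt t)$ is convex, while its logarithm is concave and vanishes at zero. Hence
\[
\log a(z)\ge\log\cosh\big(\beta\sqrt{z^\top Cz}\big)\ge z^\top Cz\,\log\cosh\beta,\qquad a(z)-1\le z^\top Cz\,(\cosh\beta-1).
\]
We have $\E z^\top Cz=F$, and $b=0$ in the symmetric case. This proves (b).

For (c), the power series of $\sinh$ gives a Hilbert space valued map $\Psi$ with $\ip{\Psi(z)}{\Psi(z')}=\sinh(\beta\ip z{z'})$, whose first component is $\sqrt\beta z$. Let $r=\|\E\Psi(z)\|$. Then $\E b=r^2\ge\beta\|m\|^2$ and $|b|\le r\sqrt{\sinh\beta}$. The derivative of $\cosh(\beta\sqrt t)$ is at most $\frac12\beta\sinh\beta$ on $[0,1]$. Since $1\le a\le\cosh\beta$,
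\[
\E\Big|\frac1a-\frac1{\cosh\beta}\Big|\le\E(\cosh\beta-a)\le\tfrac12\beta\sinh\beta\,(1-F).
\]
We have $|b/a|\le\tanh\beta$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Thus
\[
\E\log(1+b/a)\ge\Big(\frac1{\cosh\beta}-\sinh\beta\Big)r^2-\tfrac12\beta(\sinh\beta)^{3/2}(1-F)\,r .
\]
The first coefficient is at least $3/4$. Using $r^2/4-\alpha r\ge-\alpha^2$, the right side is at least $r^2/2-\beta^5(1-F)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:expand} and Corollary~\ref{cor:margin}}\label{app:expand}

Write $J(z)=\E V_x+\|\E z\|^2$, which equals $V+\|m\|^2$ for a head. On square-integrable functions of $h$, this is a nonnegative quadratic form, and $J(z)\le\E\|z\|^2$.

\paragraph{Step 1: rank-one projectors.}
For unit vectors $u,v$, the projector $uv^\top$ has embedding $z_v=\sign\ip vh\,u$, and $J(z_v)=\cut(v)$. By Jensen's inequality its uniformity term is at most $\log(\cosh\beta+\|m\|^2\sinh\beta)\le\log\cosh\beta+\beta\|m\|^2$. Therefore
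\begin{equation}\label{eq:rankone}
\cL(uv^\top)\le\log\cosh\beta+\beta\cut(v).
\end{equation}

\paragraph{Step 2: comparison with a minimizer.}
The hypothesis gives $\beta\le2\sigma^2/((1+\delta)\Lambda)\le2\eps^2$. For a minimizer, \eqref{eq:rankone}, Lemma~\ref{lem:unif}(c) and $\log\cosh\beta\le\beta^2/2$ give
\[
\cut^*\ge V+\tfrac12\|m\|^2-\tfrac\beta2(1+2\beta^3)(1-F).
\]
By Theorem~\ref{thm:main}, the subtracted term is at most
\[
\frac{(1+2\beta^3)(1+8\sqrt\eps)^2}{1+\delta}\,V\le(1-\delta/3)V,
\]
provided $\eps_0(\delta)$ is small enough. Consequently
\[
J(z)\le\frac3\delta\cut^*,\qquad 1-F\le\frac K\delta\,\frac\Lambda{\sigma^2}\cut^* .
\]

\paragraph{Step 3: rounding.}
Let $u$ be as in the theorem. We have $\E\ip uz^2=\|C\|_\op\ge F>0$. So $v$ is well defined, and $\sign\ip uz=\sign\ip vh$. Hence
\[
\E\|z-z_v\|^2=2\,\E(1-|\ip uz|)\le2(1-F),\qquad \cut(v)\le2J(z)+2J(z-z_v)\le2J(z)+4(1-F).
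\]
This proves the first bound. For the second, let $Q=I-uu^\top$. Then
\[
\sqrt{2/\pi}\,\sigma\|QW\|_\Fr\le\E\|\sigma QW\xi\|\le\E\|QWh\|\le\big(\E\|Qz\|^2\;\E\|Wh\|^2\big)^{1/2}\le\sqrt{(1-F)(\lambda_1+\sigma^2)}.
\]
The first inequality follows from concavity of the square root in the singular basis of $QW$. The second follows from symmetry of $\xi$ and the triangle inequality. This proves Theorem~\ref{thm:expand}. \qed

\paragraph{Proof of the corollary.}
Let $0<\gamma'<\gamma''<\gamma^*$. For a bisector of margin at least $\gamma''$, augmentation changes the sign with probability at most $\Phi(-\gamma''/\sigma)$. So $\cut^*\le6\Phi(-\gamma''/\sigma)$. By Theorem~\ref{thm:expand}, every limit point has the form $uv^\top$, where $v$ is a subsequential limit of unit vectors $v_\sigma$ with
\[
\cut(v_\sigma)=O\big(\sigma^{-2}\Phi(-\gamma''/\sigma)\big).
\]
On the other hand, every unit vector $v'$ satisfies
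\begin{equation}\label{eq:cutlower}
\cut(v')\ge4\,\E\big[\Phi(\ip{v'}x/\sigma)\,\Phi(-\ip{v'}x/\sigma)\big].
\end{equation}
Suppose that $\PP(|\ip vx|<\gamma')>0$. By Fatou's lemma, $\PP(|\ip{v_\sigma}x|<\gamma')$ is eventually bounded away from zero. Then $\cut(v_\sigma)$ is at least a constant times $\Phi(-\gamma'/\sigma)$, which contradicts the upper bound. So $\gamma(v)\ge\gamma^*>0$. Dominated convergence now gives $\E\sign\ip vx=\lim\E\sign\ip{v_\sigma}h=0$. \qed

\subsection{Proof of Proposition~\ref{prop:optimal}}\label{app:optimal}

Work in an eigenbasis $e_1,\dots,e_p$ of $\Sigma$. For small $\alpha>0$, set
\[
\pi_j=\frac{1-(p-2)\alpha}2,\quad b_j=\lambda_j^{-1/2}\quad(j=1,2),\qquad\qquad \pi_j=b_j=\alpha\quad(j\ge3).
\]
Let $P$ put mass $\pi_j/2$ on each of $\pm\sqrt{\lambda_j/\pi_j}\,e_j$. Its second moment matrix is $\Sigma$, and $(1,\dots,1)/\sqrt p$ is a bisector with positive margin. Take $W_1=\diag(\sqrt{b_j})$. Linearizing the bounded map $h\mapsto W_1h/\|W_1h\|$ at each atom gives, as $\sigma\to0$,
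\[
F\to\sum_j\pi_j^2,\qquad \frac V{\sigma^2}\to\sum_j\frac{\pi_j^2}{b_j\lambda_j}\sum_{i\ne j}b_i .
\]
As $\alpha\to0$, these limits tend to $1/2$ and $1/(2\Lambda)$. Since $\tau\sigma^2=(1-\delta)\Lambda/2$, Lemma~\ref{lem:unif}(b) shows that $\lim_{\sigma\to0}\tau^2\cL(W_1)$ tends to $(1-\delta)/4+1/4$. Fix $\alpha$ so that this limit is less than $1/2$. The same lemma gives $\tau^2\cL(W)\ge(1/2-o(1))F$ for every $W$. So the minimizers have $\limsup F<1$. \qed

\subsection{Proof of Theorem~\ref{thm:shrink}}\label{app:shrink}

Constants in this proof depend on $\tau_0$. Put $r=\beta^2q+\tau\sigma^2D+\sigma\sqrt D$.

\paragraph{Step 1: the loss of $W_0$.}
Let $z_0$ be the embedding given by $W_0$. By \eqref{eq:normalize}, $V(W_0)\le\E\|z_0-\bar z\|^2\le4\sigma^2D$. The function $t\mapsto\cosh(\beta t)$ is $K\beta^2$-Lipschitz on $[-1,1]$. By symmetry,
\[
U(W_0)\le\E\cosh(\beta\ip{z_0}{z_0^-})-1\le\frac{\beta^2}{2p}+K\beta^4q+K\beta^2\sigma\sqrt D .
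\]
Hence every minimizer satisfies $\tau^2U\le\tau^2\cL(W_0)\le1/(2p)+Kr$.

\paragraph{Step 2: isotropy of a minimizer.}
Lemma~\ref{lem:unif}(b) first gives $F\le K(1/p+r)$. Let $e=\|C-I/p\|_\Fr\le1$ and $t=z^\top Cz$. Then $\E t=F=1/p+e^2$ and $t\le1/p+e$. Therefore
\[
\tau^2U\ge\tau^2\,\E\log(1+\beta^2t/2)\ge\frac F2-\frac{\beta^2}8\Big(\frac1p+e\Big)F .
\]
Together with Step 1, this gives
\[
e^2\le Kr+K\beta^2\Big(\frac1p+e\Big)\Big(\frac1p+r\Big)\le Kr+\frac{K\beta^2}{p^2}+\frac{e^2}2 .
\]
Since $\beta^2/p^2\le\beta^2q\le r$, we obtain $e^2\le Kr$.

\paragraph{Step 3: the limit.}
In the stated limit, $C\to I/p$. Suppose that the normalized minimizers converge to $W\ne0$ along a subsequence, and let $E=\ker W$. For $x\notin E$, the embedding converges to $Wx/\|Wx\|$, which lies in the range of $W$. Taking the trace of $C$ on this range gives $1-\dim E/p\ge1-P(E)$. By \eqref{eq:general}, this forces $E=\{0\}$. Dominated convergence then shows that $W$ is a Forster transform. \qed

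\subsection{Proof of Theorem~\ref{thm:jump}}\label{app:jump}

By rescaling $x$ and $\sigma$ together, we may assume $\lambda_1=1$. Jensen's inequality gives $\tr\Sigma\ge p/\kappa$. So $\lambda_2\ge(p/\kappa-1)/(p-1)\to1$. Hence $\Lambda\to1$, $\eps\to0$ and $\tau/\tau^*\to2s$. Part 2 now follows from Theorem~\ref{thm:expand}.

By Theorem~\ref{thm:main} and Lemma~\ref{lem:unif}(b), uniformly in $W$,
\begin{equation}\label{eq:lower}
\tau^2\cL(W)\ge s(1-F)+F/2-o(1).
\end{equation}
We next evaluate $W=I$. The Gaussian Poincar\'e inequality gives $V(I)\le\sigma^2(p-1)\E\|h\|^{-2}$. The function $\|\cdot\|^{-2}$ is superharmonic for $p\ge4$, so $\E\|h\|^{-2}\le\E\|x\|^{-2}$. Thus $V(I)\le\kappa\sigma^2(1-1/p)$.

Let $r=\|x\|/\sqrt p$. Then $\E r^2\le1$ and $\E r\ge\kappa^{-1/2}$, so $\E(1-r)^2\to0$. By \eqref{eq:normalize}, $\E\|z-x/\|x\|\|^2\le4\kappa\sigma^2\to0$. It follows that $\E\|z-x/\sqrt p\|^2\to0$, and hence $\|C-\Sigma/p\|_\Fr\to0$. Since $\|\Sigma/p\|_\Fr^2\le1/p$, we get $F(I)\le1/p+o(1)$. Lemma~\ref{lem:unif}(b) now yields
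\begin{equation}\label{eq:identity}
\tau^2\cL(I)\le s(1-1/p)+1/(2p)+o(1).
\end{equation}
Comparing \eqref{eq:lower} and \eqref{eq:identity}, a minimizer has $(1/2-s)(F-1/p)\le o(1)$. Since $F\ge1/p$, both claims in part 1 follow. \qed

\section{Proofs for Section~\ref{sec:hard}}\label{app:hard}

By Lemma~\ref{lem:unif}(a), every head satisfies $\tau\cL\ge J=V+\|m\|^2$. If $x\sim\cN(0,I)$, then $h$ and $h^+$ are jointly Gaussian with correlation $\rho=1/(1+\sigma^2)$. Expanding the head in Hermite polynomials gives $\E\ip z{z^+}\le\|m\|^2+\rho(1-\|m\|^2)$. Hence
\begin{equation}\label{eq:floor}
J\ge1-\rho=\frac{\sigma^2}{1+\sigma^2}\qquad\text{for every head, if }P=\cN(0,I).
\end{equation}
In both constructions, the component of $x$ orthogonal to $w$ is standard Gaussian and independent of $\ip wx$. So $\E\|x\|^{-2}\le1/(p-3)$, and $\lambda_1\to1$ implies $\kappa\to1$.

\subsection{Proof of Theorem~\ref{thm:hard}, part 1}

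Let $Y$ follow the $k$-point Gauss--Hermite quadrature rule for $\cN(0,1)$. It is symmetric and matches the first $2k-1$ Gaussian moments. As $k$ is even, $|Y|\ge y_k$ for some $y_k>0$. Under $P_w$, let $\ip wx$ have the law of $\sqrt{1-\sigma^2}\,Y+\cN(0,\sigma^2)$. This law matches the same moments, so $\Sigma=I$. For small $\sigma_0(k)\le1/2$,
\[
\cut(w)\le4\Phi\Big(-\frac{y_k\sqrt{1-\sigma^2}}{\sqrt2\,\sigma}\Big)\le\sigma^4 .
\]

Write $\E_0$ for expectation under $\cN(0,I)$, and $1+\phi_w$ for the likelihood ratio of $P_w$. In orthonormal Hermite polynomials, $\phi_w(x)=\sum_{j\ge2k}c_jH_j(\ip wx)$. The sum $\sum_jc_j^2$ is finite and independent of $p$, because the components have variance less than $2$. Thus
\[
|\E_0\phi_w\phi_{w'}|=\Big|\sum_{j\ge2k}c_j^2\ip w{w'}^j\Big|\le K_{k,\sigma}\ip w{w'}^{2k}.
\]
Let $w,w'$ be independent and uniform on the sphere, and fix $|\psi|\le1$. Apply the Cauchy--Schwarz inequality to $\psi$ and the average over $w$ of $\sign(\E_0\psi\phi_w)\,\phi_w$. This gives
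\begin{equation}\label{eq:sq}
\E_w\big|\E_{P_w}\psi-\E_0\psi\big|\le\big(\E_{w,w'}|\E_0\phi_w\phi_{w'}|\big)^{1/2}\le K_{k,\sigma}\,p^{-k/2}.
\end{equation}

Fix the randomness of the algorithm, and consider the run in which each query $\psi$ is answered by $\E_0\psi$. Its queries and its output $g$ do not depend on $w$. By \eqref{eq:sq} and Markov's inequality, all these answers are valid for $P_w$, except for a fraction $K_{k,\sigma}n_qp^{-k/2}/t$ of the vectors $w$.

Let $m_0$ be the mean embedding of $g$ under Gaussian features, and define
\[
\psi_g(x)=V_x+2\ip{m_0}{\E[z\mid x]}-\|m_0\|^2 .
\]
Then $|\psi_g|\le3$, and $\E_0\psi_g\ge1-\rho$ by \eqref{eq:floor}. Under $P_w$ we have $\E_{P_w}\psi_g\le J\le\tau\cL(g)$. If $g$ is $\delta$-nontrivial for $P_w$, the two expectations therefore differ by at least $\delta(1-\rho)$. By \eqref{eq:sq}, this happens for a vanishing fraction of the vectors $w$. So against the oracle that returns $\E_0\psi$ whenever this is valid, the average success probability is at most $K_{k,\sigma}n_qp^{-k/2}/t+o(1)$. \qed

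\subsection{Proof of Theorem~\ref{thm:hard}, part 2}

Let $f$ be the density of $\cN(1/2,\nu^2)\bmod1$, so that $\max f=O(p)$. Given a pair $(x,\varphi)$ from Assumption~\ref{ass:clwe}, keep $x$ with probability $f(\varphi)/\max f$. In the uniform case, the retained vectors are standard Gaussian and the acceptance probability is $1/\max f$.

In the other case, call the law of the retained vectors $P_w$. The density of $t=\ip wx$ is proportional to
\[
e^{-t^2/2}\sum_{j\in\mathbb Z+1/2}\exp\Big(-\frac{(\omega t-j)^2}{4\nu^2}\Big).
\]
Put $r^2=\omega^2+2\nu^2$. Completing the square shows that this is a symmetric Gaussian mixture, with means $\omega j/r^2$, common variance $2\nu^2/r^2$, and weights proportional to $e^{-j^2/(2r^2)}$. Since $r\to\infty$, Riemann sum approximations show that $\E t^2\to1$ and that the acceptance probability is $(1+o(1))/\max f$. For large $p$, all means have absolute value at least $1/(2\sqrt p)$, and each component has standard deviation at most $2/p$ after augmentation. So $\cut(w)\le4\Phi(-\sqrt p/4)\le\sigma^4$.

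Suppose that the algorithm in the statement exists, and run it on retained vectors. With polynomially many fresh retained vectors, estimate
\[
J=\E\big[1-\ip z{z^+}+\ip z{z^-}\big]
\]
for its output to within $\delta(1-\rho)/4$. By Hoeffding's inequality this succeeds with probability $1-o(1)$. Accept if the estimate is less than $(1-\delta/2)(1-\rho)$, and reject otherwise or if no head is returned. In the uniform case, \eqref{eq:floor} shows that we accept with probability $o(1)$. In the other case, $J\le\tau\cL$ shows that we accept with probability at least $1/2-o(1)$. This contradicts Assumption~\ref{ass:clwe}. \qed

\subsection{Proofs of Corollaries~\ref{cor:ratio} and~\ref{cor:nonlinear}}

By \eqref{eq:lower} and \eqref{eq:identity}, $\tau^2\min_W\cL(W)\ge\min\{s,1/2\}-o(1)$ and $\tau^2\cL(I)\le s+o(1)$. This gives the upper bound in Corollary~\ref{cor:ratio}. For the mixtures in part 2 of Theorem~\ref{thm:hard}, \eqref{eq:rankone} gives $\tau^2\min_W\cL(W)\le1/2+\tau\sigma^4=1/2+o(1)$. A head within a factor $2s(1-2\delta)$ of this value is $\delta$-nontrivial for large $p$. This gives the lower bound.

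For Corollary~\ref{cor:nonlinear}, take $\alpha\in(0,1)$ and
\[
g(h)=\big(\sqrt\alpha\,\sign\ip wh,\ \sqrt{1-\alpha}\;h/\|h\|\big).
\]
As $p\to\infty$, the cosine between $h$ and $h^+$ tends to $\rho$ in probability, and the cosine between $h$ and $h^-$ tends to zero. Hence
\[
\tau\cL(g)\to\alpha\cut(w)+(1-\alpha)(1-\rho)+\tau\log\cosh(\alpha/\tau)\le(1-\rho)-\alpha(1-\rho-\sigma^4)+\frac{\alpha^2}{2\tau}.
\]
Since $\sigma^4<1-\rho$, the right side is less than $1-\rho$ for small $\alpha$. \qed

\section{Proofs for Section~\ref{sec:down}}

We use three standard facts. The first two are in \citet{vershynin2012}, and the third is in \citet[Section~5]{boucheron2005}.
\begin{enumerate}
\item[(F1)] An $r\times\ell$ standard Gaussian matrix with $r\ge\ell$ has smallest singular value at least $\sqrt r-\sqrt\ell-t$, with probability at least $1-2e^{-t^2/2}$.
\item[(F2)] Suppose that the sub-Gaussian norm of $\Sigma^{-1/2}x$ is at most an absolute constant, and that $n\ge K_\delta p$. With probability at least $0.999$, the empirical second moment matrix lies between $(1-\delta/4)\Sigma$ and $(1+\delta/4)\Sigma$.
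\item[(F3)] Consider a class of sets of VC dimension at most $d\le n/3$, and let $\widehat P$ be the empirical distribution of $n$ samples. With probability at least $0.999$, every set $S$ in the class satisfies $P(S)\le2\widehat P(S)+K(d/n)\log(n/d)$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:hurt}}\label{app:hurt}

\begin{lemma}\label{lem:probe}
In model \eqref{eq:gmm}, suppose that $W\ne0$ and $\|W\Sigma W^\top\|_\op\le(L/p)\tr(W\Sigma W^\top)$. Then every linear probe has $\Err\ge1/2-K_L\sqrt{\ell/p}$.
\end{lemma}

\begin{proof}
We may assume that $p/\ell$ is large in terms of $L$, since otherwise the bound is trivial. Scale $W$ so that the trace is one. The vectors $\zeta_i=y_iWx_i$ are independent with law $\cN(a,S)$, where $a=W\mu$ and $S=W\Omega W^\top$. The hypothesis gives $\|a\|^2\le L/p$ and $\|S\|_\op\le L/p$, so $\tr S\ge1/2$. Hence the number $r$ of eigenvalues of $S$ that are at least $1/(4p)$ satisfies $r\ge p/(4L)$.

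The probe $\theta=0$ has error $1/2$. Otherwise we may write $\theta=\sum_i\alpha_i\zeta_i$ with $\|\alpha\|=1$, and the test error is $\Phi(-\ip\theta a/\|S^{1/2}\theta\|)$. The numerator satisfies $|\ip\theta a|\le Z$, where
\[
Z^2=\sum_i\ip{\zeta_i}a^2,\qquad \E Z^2=\ell(\|a\|^4+a^\top Sa)\le2\ell L^2/p^2 .
\]
For the denominator, note that $S^{1/2}(\zeta_i-a)\sim\cN(0,S^2)$. Project onto the top $r$ eigenvectors of $S$ and apply (F1). With probability at least $1-2e^{-r/32}$, simultaneously for all unit $\alpha$,
\[
\|S^{1/2}\theta\|\ge\frac{\sqrt r}{8p}-\frac{L\sqrt\ell}p\ge\frac1{K_L\sqrt p}.
\]
Since $\Phi$ is Lipschitz, $\Err\ge1/2-K_L\sqrt p\,\E Z-2e^{-r/32}$. The lemma follows.
\end{proof}

To prove the theorem, we may assume $p\ge28$.

\paragraph{Step 1: the Forster transform of the mixture.}
After an invertible linear map, $x$ becomes $(yr+g_1,g')$, where $r\ge0$ and $(g_1,g')$ is standard Gaussian. Multiply the first coordinate by $b>0$ and call the result $t$. By continuity we can choose $b$ so that $\E[t^2/(t^2+\|g'\|^2)]=1/p$. By rotational symmetry of $g'$, the composite map is a Forster transform.

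Let $b_*=b^2(1+r^2)$. With probability at least $1/14$, we have both $yg_1\ge1$ and $\|g'\|^2\le2p$. On this event $t^2\ge b_*$. So $b_*/(b_*+2p)\le14/p$, which gives $b_*\le56$ and $\E t^4\le K$. Moreover,
\[
|\ip{\bar z}{\bar z^-}|\le\frac{|t|\,|t^-|+|\ip{g'}{g'^-}|}{\|g'\|\,\|g'^-\|}.
\]
Taking fourth moments gives $q\le K/p^2$. Also $D<\infty$, because $x$ has a bounded density and $p\ge3$.

\paragraph{Step 2: applying the lemma.}
For small $\sigma$, Theorem~\ref{thm:shrink} gives $\|C\|_\op\le K_\tau/p$ for every minimizer. The total variation distance between the laws of $h$ and $x$ tends to zero with $\sigma$. Once it is below $1/p$, every unit vector $u$ satisfies $\E[\ip u{Wx}^2/\|Wx\|^2]\le K_\tau/p$.

A Gaussian variable $G$ with any mean satisfies $\E G^2\le3(\E|G|)^2$. Apply this to $G=y\ip u{Wx}$, and then use the Cauchy--Schwarz inequality:
\[
\E\ip u{Wx}^2\le3\big(\E|\ip u{Wx}|\big)^2\le\frac{3K_\tau}p\,\E\|Wx\|^2 .
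\]
This is the hypothesis of Lemma~\ref{lem:probe}. \qed

\subsection{Proof of Theorem~\ref{thm:help}}\label{app:help}

Constants in this proof depend on $\delta$. Put $R=\lambda_1/\sigma^2\ge1$ and $\zeta=\Phi(-\Delta)+(p/n)\log(n/p)$. Hats denote quantities for the empirical distribution. We may assume $\mu\ne0$ and $\|W\|_\Fr=1$.

\paragraph{Step 1: the empirical minimizer collapses.}
Let $v_0$ be the unit vector along $(\Omega+\sigma^2I)^{-1}\mu$. Then $\PP(\sign\ip{v_0}h\ne y)=\Phi(-\Delta)$. The empirical imbalance of $v_0$ is an average of $n$ independent centered variables in $[-1,1]$. So $\E\,\widehat\cut(v_0)\le4\Phi(-\Delta)+1/n$, and $\widehat\cut{}^*\le K\zeta$ with probability at least $0.999$.

Each linear functional of $x$ is a multiple of a random sign plus an independent Gaussian, so (F2) applies. On its event, $\tau\ge(1+\delta/2)\widehat\tau^*$ and $\widehat\eps\le2\eps$. For small $\eps_1(\delta)$, Theorem~\ref{thm:expand} gives $u,v$ and $Q=I-uu^\top$ with
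\[
\widehat\cut(v)\le KR\zeta,\qquad \eta:=\|QW\|_\Fr^2\le KR^2\zeta .
\]
We may assume $\eta\le1/2$, since otherwise the claimed bound is trivial.

\paragraph{Step 2: the direction $v$ classifies well.}
Let $S=\{x:|\ip vx|\le\sigma\}$. Since $4\Phi(1)\Phi(-1)\ge1/2$, inequality \eqref{eq:cutlower} gives $\widehat P(S)\le2\,\widehat\cut(v)$. Slabs have VC dimension $O(p)$. So (F3) gives $P(S)\le KR\zeta$.

Let $b=|\ip v\mu|$ and $s^2=v^\top\Omega v\le\lambda_1$. One of the classifiers $\pm\sign\ip vx$ has error $e_v=\Phi(-b/s)$. The Gaussian hazard rate is at least $1/2$ on $[0,\infty)$. Hence
\[
P(S)\ge\Phi(-b/s)-\Phi(-(b+\sigma)/s)\ge e_v\big(1-e^{-\sigma/(2s)}\big),
\]
and $e_v\le KR^{3/2}\zeta$.

\paragraph{Step 3: one label fixes the sign.}
We have $W=\sqrt{1-\eta}\,uv^\top+QW$. Therefore
\[
\ip{Wx_1}{Wx}=(1-\eta)\ip v{x_1}\ip vx+\ip{QWx_1}{QWx}.
\]
Call a labeled point good if it lies outside $S$, satisfies $\|QWx\|^2<\sigma^2/2$, and is classified correctly by the classifier of Step 2. If both the labeled example and the test point are good, then the first term determines the sign, and the probe is correct. By Markov's inequality, a fresh point fails to be good with probability at most $P(S)+2R\eta+e_v\le KR^3\zeta$. A union bound over the two points completes the proof. \qed

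\end{document}
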